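\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\zero}{\mathbf 0}
\newcommand{\xia}{\xi_{\mathrm{low}}}
\newcommand{\xib}{\xi^{\mathrm{up}}}
\newcommand{\alphaa}{\alpha^{\mathrm{BB1}}}
\newcommand{\alphab}{\alpha^{\mathrm{BB2}}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of R-linear convergence\\ for gradient methods with harmonic stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the R-linear convergence theorem of Ferrandi, Hochstenbach, and Kreji\'c for gradient methods on strictly convex quadratics. We prove it under the original hypotheses by one induction on the iteration counter, with two cases and no auxiliary lemmas. The simplification comes from estimating nested spectral projections of the gradient instead of its individual components. The proof gives a bound in closed form, whose convergence factor is optimal under these hypotheses for all condition numbers $\kappa \ge \frac32$. For the harmonic stepsizes themselves, the same induction gives a bound that does not depend on the dimension.
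\end{abstract}

\section{Introduction}
We consider the quadratic problem
\begin{equation} \label{quad}
\min_{\bx \in \mathbb{R}^n} \ f(\bx) = \tfrac12 \, \bx^T\!A\bx - \bb^T\bx,
\end{equation}
where $A$ is symmetric, with eigenvalues $0 < \lambda_1 \le \dots \le \lambda_n$ and condition number $\kappa = \lambda_n/\lambda_1$. A gradient method generates the iterates
\[
\bx_{k+1} = \bx_k - \beta_k \, \bg_k, \qquad \bg_k = A\bx_k - \bb,
\]
and stops if $\bg_k = \zero$. We write $\alpha_k = \beta_k^{-1}$ for the inverse stepsize. For $k \ge 1$, the two choices of Barzilai and Borwein (BB) \cite{bb1988} are
\[
\alphaa_k = \frac{\bg_{k-1}^T A \, \bg_{k-1}}{\bg_{k-1}^T \, \bg_{k-1}}, \qquad
\alphab_k = \frac{\bg_{k-1}^T A^2 \, \bg_{k-1}}{\bg_{k-1}^T A \, \bg_{k-1}}.
\]
Ferrandi, Hochstenbach, and Kreji\'c \cite{fhk} embed both in the family of TBB steps, given by harmonic Rayleigh quotients with a target $\tau_k$:
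\begin{equation} \label{hrq}
\alpha_k = \frac{\bg_{k-1}^T (A-\tau_k I) \, A \, \bg_{k-1}}{\bg_{k-1}^T (A-\tau_k I) \, \bg_{k-1}}
= \alphaa_k \ \frac{\tau_k - \alphab_k}{\tau_k - \alphaa_k}.
\end{equation}
Their main theorem \cite[Sec.~5.3]{fhk} asserts R-linear convergence for every stepsize sequence that satisfies an abstract condition, recalled below as Assumption~\ref{assumption}. This condition admits steps longer than $\lambda_1^{-1}$, and it does not force $f(\bx_k)$ or $\|\bg_k\|$ to decrease.

For the BB steps, convergence is due to Raydan \cite{raydan1993}, and the R-linear rate to Dai and Liao \cite{dailiao2002}. Dai \cite{dai2003} extended the rate to all stepsizes with his Property~A, and the proof in \cite{fhk} is modeled on his. The simplest earlier argument that we know is that of Li and Sun \cite{lisun2021}, who obtain the factor $1-\kappa^{-1}$ for BB1; see \cite{huang2022, lihuang} for explicit factors for wider classes of stepsizes. Two recent proofs by Yang and Yuan \cite{yy-cone, yy-lyap} use compactness.

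In this paper, we give a direct proof of the theorem of \cite{fhk}. The idea is to follow the norm of the first $\ell$ eigencomponents of the gradient, taken together. At each step, this norm either contracts, or is bounded by a fixed multiple of the norm of the first $\ell-1$ components two iterations earlier. If we trace $\|\bg_k\|$ back to the start, beginning with $\ell = n$, the second alternative can occur at most $n-1$ times, and all other steps are contractions.

Section~\ref{sec:conv} contains the complete proof and a comparison with the earlier ones. Section~\ref{sec:ext}, which is not needed for the theorem, discusses the sharpness of the bound and two further uses of the argument. We conclude in Section~\ref{sec:concl}.

\section{Convergence analysis} \label{sec:conv}
Fix an orthonormal basis $\bv_1, \dots, \bv_n$ with $A\bv_i = \lambda_i \bv_i$, and expand $\bg_k = \sum_i \gamma_i^k \, \bv_i$. Since $\bg_{k+1} = (I - \beta_k A)\,\bg_k$, we have
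\begin{equation} \label{recursion}
\gamma_i^{k+1} = (1 - \beta_k \lambda_i) \, \gamma_i^k.
\end{equation}
Let $P_\ell$ be the orthogonal projection onto the span of $\bv_1, \dots, \bv_\ell$. Then $P_n = I$ and, in the Euclidean norm, $\|P_\ell \, \bg_k\|^2 = \sum_{i=1}^\ell (\gamma_i^k)^2$.

\subsection{Assumptions for the stepsize}
The following hypothesis is \cite[Assumption~1]{fhk}, with the index $\ell$ shifted by one. The initial stepsize $\beta_0 > 0$ is arbitrary.

\begin{assumption} \label{assumption}
There are constants $\xia \in (\frac12, 1]$, $\xib \ge 1$, and $M_2 > 0$ such that, with $\theta = \xia / (\xia + \frac12)$, the following holds for all $k \ge 1$:
\begin{itemize}
\item[(i)] $\xia \, \lambda_1 \le \alpha_k \le \xib \, \lambda_n$;
\item[(ii)] for $2 \le \ell \le n$ and $\eps > 0$, the inequalities $\|P_{\ell-1} \, \bg_{k-1}\|^2 \le \eps$ and $(\gamma_\ell^{k-1})^2 \ge M_2 \, \eps$ together imply $\alpha_k \ge \theta \, \lambda_\ell$.
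\end{itemize}
\end{assumption}

Our bound involves the constants
\begin{equation} \label{constants}
c = \max\Big\{ \frac{1}{2\,\xia}, \ 1 - \frac{1}{\xib \, \kappa} \Big\}, \qquad
L = \max\Big\{ \frac{\kappa}{\xia}, \ \beta_0 \lambda_n \Big\}, \qquad
C = \sqrt{1+M_2} \ \frac{L^2}{c^2}.
\end{equation}
Note that $\frac12 \le c < 1 \le L \le C c$.

\subsection{Proof of R-linear convergence}
We now prove the theorem of \cite[Sec.~5.3]{fhk}, together with an explicit estimate.

\begin{theorem} \label{thm:main}
Apply the gradient method to \eqref{quad}, with stepsizes that satisfy Assumption~\ref{assumption}. Then every iterate satisfies
\[
\|\bg_k\| \le C^{\,n} \, c^{\,k} \, \|\bg_0\|.
\]
In particular, either the method terminates with $\bg_k = \zero$, or $\|\bg_k\| \to 0$ R-linearly.
\end{theorem}

\begin{proof}
We show by induction on $k$ that
\begin{equation} \label{claim}
\|P_\ell \, \bg_k\| \le C^{\,\ell} \, c^{\,k} \, \|\bg_0\| \qquad \text{for all} \ \ell = 1, \dots, n.
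\end{equation}
The theorem is the case $\ell = n$. By (i) and the choice of $L$, all factors in \eqref{recursion} satisfy $\vert 1 - \beta_k \lambda_i \vert \le \max\{1, \beta_k \lambda_n\} \le L$. Since $C \ge 1$ and $Cc \ge L$, this gives \eqref{claim} for $k = 0, 1$. Now let $k \ge 1$, assume \eqref{claim} for $k-1$ and $k$, and take any $\ell$.

If $\alpha_k \ge \theta \, \lambda_\ell$, then for all $i \le \ell$ we have $(\xib \kappa)^{-1} \le \beta_k \lambda_i \le \theta^{-1} = 1 + (2\,\xia)^{-1}$, so that $\vert 1 - \beta_k \lambda_i \vert \le c$. Therefore,
\begin{equation} \label{case1}
\|P_\ell \, \bg_{k+1}\| \le c \, \|P_\ell \, \bg_k\|.
\end{equation}

If $\alpha_k < \theta \, \lambda_\ell$, then $\ell \ge 2$ by (i), because $\theta < \xia$. Moreover, $(\gamma_\ell^{k-1})^2 \le M_2 \, \|P_{\ell-1} \, \bg_{k-1}\|^2$, since otherwise (ii) with $\eps = (\gamma_\ell^{k-1})^2 / M_2 > 0$ would give $\alpha_k \ge \theta \, \lambda_\ell$. Therefore,
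\begin{equation} \label{case2}
\|P_\ell \, \bg_{k+1}\| \le L^2 \, \|P_\ell \, \bg_{k-1}\|
\le L^2 \sqrt{1+M_2} \ \|P_{\ell-1} \, \bg_{k-1}\|
= C c^2 \, \|P_{\ell-1} \, \bg_{k-1}\|.
\end{equation}

In either case, the induction hypothesis bounds the right-hand side by $C^{\,\ell} \, c^{\,k+1} \, \|\bg_0\|$.
\end{proof}

\begin{remark} \label{rem:restart}
Any iterate may serve as the starting point, so that $\|\bg_{k+j}\| \le C^{\,n} c^{\,j} \, \|\bg_k\|$ for all $k, j \ge 0$. Thus the gradient norm is halved within a number of steps independent of $k$, which is the form of the result reached in the proof in \cite{fhk}. For the same reason, R-linear convergence persists if Assumption~\ref{assumption} only holds for all large $k$. The rate carries over to the iterates, as $\|\bx_k - A^{-1}\bb\| \le \lambda_1^{-1} \, \|\bg_k\|$.
\end{remark}

\subsection{Connections with other proofs}
Several ingredients of the proof are known. That a component shrinks once it dominates the lower ones goes back to Raydan \cite{raydan1993}. The sums $\|P_\ell \, \bg_k\|^2$, and the use of a crude bound on two steps to absorb the delay, appear in Dai and Liao \cite{dailiao2002}. The direct comparison with a geometric sequence, including the factor $(L/c)^2$, is due to Li and Sun \cite{lisun2021}, whose work is the closest to ours. What we add is the recursion \eqref{case1}--\eqref{case2}, which involves the projections only. It rests on the observation that $\alpha_k \ge \theta \, \lambda_\ell$ contracts all of the first $\ell$ components. The proofs in \cite{fhk, lisun2021} use the dominance of the $\ell$th component to contract that component alone, and must then combine the bounds on the separate components.

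In \cite{fhk}, as in \cite{dai2003}, this is done through waiting times. After three lemmas on single components, one bounds the time until the next component falls below a threshold. One then controls all its later excursions above that threshold. Finally, an induction over the components, with recursively defined thresholds and times, produces a window in which $\|\bg_k\|$ is halved.

Li and Sun \cite[Thm.~1]{lisun2021} avoid the waiting times for BB1. They prove $\vert \gamma_i^k \vert \le F_i \, c^{\,k}$, where, with their values of $c$ and $L$,
\[
F_1 = \vert \gamma_1^0 \vert, \qquad
F_i = \max\Big\{ \vert \gamma_i^0 \vert, \ \ c^{-1} \vert \gamma_i^1 \vert, \ \ (L/c)^2 \, \big(F_1^2 + \dots + F_{i-1}^2\big)^{1/2} \Big\}.
\]
Their proof treats the first component on its own, and then runs an induction over $i$. Each step of this induction contains a second argument, by a least counterexample in $k$, which uses the bounds on all lower components. A bound in terms of $\|\bg_0\|$ further requires estimating the $F_i$ and summing them. This is already much shorter than \cite{dailiao2002}. With the projections, the nested argument, the recursively defined constants, and the summations disappear as well. Each quantity is bounded by one earlier quantity of the same kind, and $\|\bg_k\|$ is itself one of them.

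The proofs of Yang and Yuan are of a different nature. In \cite{yy-cone}, Raydan's convergence theorem is taken as input and upgraded to a rate by compactness. In \cite{yy-lyap}, a Lyapunov function is combined with compactness and an induction over subsets of the spectrum. Both concern a stepsize that is a fixed continuous function of the previous gradient, which Assumption~\ref{assumption} does not require.

\section{Sharpness and extensions} \label{sec:ext}

\subsection{Sharpness of the bound}
For pure BB1 or BB2 steps, the worst asymptotic factor is $(\kappa-1)/(\kappa+1)$ \cite{yy-sharp}. Assumption~\ref{assumption} describes a much larger class. The next result shows that, for this class, the factor $c$ is optimal and the exponential dependence on $n$ is unavoidable.

\begin{proposition} \label{prop:sharp}
The bound of Theorem~\ref{thm:main} has the following properties.
\begin{itemize}
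\item[(a)] If $\kappa \ge \xia + \frac12$, there are a starting point and stepsizes satisfying Assumption~\ref{assumption} such that $\|\bg_k\| = c^{\,k} \, \|\bg_0\| > 0$ for all $k$.
\item[(b)] For each $n \ge 2$, there is an instance satisfying Assumption~\ref{assumption}, with $\kappa = L = 6$, $\xia = \xib = 1$, and $M_2 = 17$, such that $\|\bg_n\| > 2^{n-1} \, \|\bg_0\|$.
\end{itemize}
\end{proposition}

\begin{proof}
In (a), we have $\theta \lambda_n \ge \xia \lambda_1$. Hence both constant choices $\alpha_k \equiv \xib \lambda_n$ and $\alpha_k \equiv \theta \lambda_n$ satisfy (i) and the conclusion of (ii). The first, with $\bg_0 = \bv_1$, gives $\|\bg_k\| = (1 - (\xib \kappa)^{-1})^k$. The second, with $\bg_0 = \bv_n$, gives $\|\bg_k\| = (2\,\xia)^{-k}$. One of these two factors equals $c$.

For (b), take $A = \mathrm{diag}(1, 6, \dots, 6)$, $\gamma_1^0 = 1$, and $\gamma_i^0 = 4^{i-n}$ for $i \ge 2$, so that $\|\bg_0\| < 2$. Let $\alpha_k = 2$ for $k < n$ and $\alpha_k = 6$ for $k \ge n$; then (i) holds. For $k \le n$ we have $\vert \gamma_1^k \vert = 2^{-k}$ and $\vert \gamma_i^k \vert = 2^k \, 4^{i-n}$ for $i \ge 2$. For $1 \le k < n$ this gives $(\gamma_\ell^{k-1})^2 \le 16 \, (\gamma_{\ell-1}^{k-1})^2$ for all $\ell \ge 2$, so the two premises of (ii) never hold together. For $k \ge n$ the conclusion of (ii) holds. Finally, $\|\bg_n\| \ge \vert \gamma_n^n \vert = 2^n$.
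\end{proof}

\subsection{Stepsizes with retards}
Dai's Property~A \cite{dai2003} corresponds to $\xia = 1$, but lets the stepsize depend on several recent gradients. Such retards only change the constant in our proof.

\begin{proposition} \label{prop:retards}
Let $m \ge 1$ be an integer. Weaken Assumption~\ref{assumption}(ii) by requiring $\alpha_k \ge \theta \, \lambda_\ell$ only when $\|P_{\ell-1} \, \bg_{k-j}\|^2 \le \eps$ and $(\gamma_\ell^{k-j})^2 \ge M_2 \, \eps$ hold for all $0 \le j \le \min\{k, m\}$. Then Theorem~\ref{thm:main} holds with $C = \sqrt{1+M_2} \, (L/c)^{m+1}$.
\end{proposition}

\begin{proof}
Assume \eqref{claim} up to index $k$. Only the case $\alpha_k < \theta \, \lambda_\ell$ changes. Let $a = \max_j \|P_{\ell-1} \, \bg_{k-j}\|$, so that $a \le C^{\,\ell-1} c^{\,k-m} \, \|\bg_0\|$. Some $j$ satisfies $(\gamma_\ell^{k-j})^2 \le M_2 \, a^2$, since otherwise the weakened condition would apply with $\eps = \min_j (\gamma_\ell^{k-j})^2 / M_2 > 0$. For this $j$,
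\[
\|P_\ell \, \bg_{k+1}\| \le L^{m+1} \, \|P_\ell \, \bg_{k-j}\| \le L^{m+1} \sqrt{1+M_2} \ a \le C^{\,\ell} \, c^{\,k+1} \, \|\bg_0\|. \qedhere
\]
\end{proof}

\subsection{A dimension-free bound for TBB steps}
The target strategies analyzed in \cite[Sec.~5.1]{fhk} satisfy
\begin{equation} \label{tbb-bounds}
\xia \, \alphaa_k \le \alpha_k \le \xib \, \lambda_n, \qquad \text{with} \ \ \xia \in (\tfrac12, 1], \ \ \xib \ge 1.
\end{equation}
This follows from \eqref{hrq} and $\lambda_1 \le \alphaa_k \le \alphab_k \le \lambda_n$. Indeed, a target $\tau_k \in [-\infty, 0]$ gives $\alphaa_k \le \alpha_k \le \alphab_k$, while a target $\tau_k \ge \rho \, \alphab_k$ with fixed $\rho > 2$ gives $(1 - \rho^{-1}) \, \alphaa_k \le \alpha_k \le \alphaa_k$. The strategy $\tau_k = k \, \alphab_k$ is of the second type for $k \ge 3$; cf.~Remark~\ref{rem:restart}.

Under \eqref{tbb-bounds}, far fewer than $n$ projections suffice. We group the eigenvalues into intervals, as Azmi and Kunisch \cite{azmi} do in their proof of R-linear convergence of BB steps in Hilbert spaces. With intervals of geometrically growing length, only a logarithmic number of them is needed.

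\begin{proposition} \label{prop:dimfree}
Suppose that \eqref{tbb-bounds} holds for all $k \ge 1$, and let $c$ and $L$ be as in \eqref{constants}. Put $\sigma = (\xia + \frac12)^{1/2} > 1$ and $D = (1 - \sigma^{-1})^{-1/2} \, (L/c)^2$, and let $N$ be the least positive integer with $\sigma^N \ge \kappa$. Then every iterate satisfies
\[
\|\bg_k\| \le D^{N} \, c^{\,k} \, \|\bg_0\|.
\]
\end{proposition}

\begin{proof}
Let $t_\ell = \sigma^\ell \lambda_1$, and let $Q_\ell$ be the orthogonal projection onto the span of the $\bv_i$ with $\lambda_i \le t_\ell$, so that $Q_N = I$. We repeat the induction for \eqref{claim}, with $Q_\ell$, $t_\ell$, $D$, $N$ in place of $P_\ell$, $\lambda_\ell$, $C$, $n$. Since \eqref{tbb-bounds} implies Assumption~\ref{assumption}(i), the start of the induction and the case $\alpha_k \ge \theta \, t_\ell$ are unchanged.

If $\alpha_k < \theta \, t_\ell = \xia \, \sigma^{-1} \, t_{\ell-1}$, then \eqref{tbb-bounds} gives $\alphaa_k < \sigma^{-1} \, t_{\ell-1}$. As $\alphaa_k \ge t_0$, this forces $\ell \ge 2$. Furthermore,
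\[
t_{\ell-1} \, \|(I - Q_{\ell-1}) \, \bg_{k-1}\|^2 \le \bg_{k-1}^T A \, \bg_{k-1} \le \sigma^{-1} \, t_{\ell-1} \, \|\bg_{k-1}\|^2,
\]
so that $(1 - \sigma^{-1}) \, \|\bg_{k-1}\|^2 \le \|Q_{\ell-1} \, \bg_{k-1}\|^2$. Hence
\[
\|Q_\ell \, \bg_{k+1}\| \le L^2 \, \|\bg_{k-1}\| \le D c^2 \, \|Q_{\ell-1} \, \bg_{k-1}\|,
\]
which replaces \eqref{case2} and completes the induction.
\end{proof}

For fixed $\xia$ and $\xib$, $\kappa \ge 2$, and $\beta_0 \le (\xia \lambda_1)^{-1}$, both $N$ and $\log D$ are $\mathcal O(\log \kappa)$, while $(1-c)^{-1} = \mathcal O(\kappa)$. For $0 < \mathsf{tol} < 1$, the criterion $\|\bg_k\| \le \mathsf{tol} \cdot \|\bg_0\|$ is therefore met within $\mathcal O\big(\kappa \, (\log^2 \kappa + \log \mathsf{tol}^{-1})\big)$ iterations, whatever the dimension.

\section{Conclusions} \label{sec:concl}
We have proved the convergence theorem of \cite{fhk} by a single induction, in which the bounds on the stepsize and the dominance condition lead directly to the inequalities \eqref{case1} and \eqref{case2}. Working with nested projections of the gradient removes the waiting times of \cite{dailiao2002, dai2003, fhk}, as well as the nested argument and the componentwise constants of \cite{lisun2021}. The resulting convergence factor is optimal under Assumption~\ref{assumption} whenever $\kappa \ge \xia + \frac12$. The same induction covers stepsizes with retards and, with a coarser chain of projections, gives a dimension-free iteration bound for the TBB steps.

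\end{document}
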